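# The Computational Threshold for $p$-Spin Ising Models with Small Codegrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\ge 3$, the zero-field $p$-spin Curie-Weiss model has two thresholds. Its Glauber dynamics becomes exponentially slow at an inverse temperature $\beta_p'$, while the measure itself orders only at a larger value $\tilde\beta_p$. In this paper, we consider $p$-spin Ising models on arbitrary hypergraphs, with couplings of either sign, assuming only that no pair of vertices interacts strongly. This class contains all linear hypergraphs of large bounded degree. We show that $\tilde\beta_p$ is its exact computational threshold. Below $\tilde\beta_p$, the partition function can be approximated to any relative accuracy in polynomial time, and ferromagnetic models can be simulated in polynomial time. Above $\tilde\beta_p$, approximation is NP-hard, and it is #BIS-hard for ferromagnets. The algorithms therefore work beyond the tree uniqueness threshold, by a factor that grows like $p/\log p$. They rest on a result about individual models: the largest zero-free polydisc of the partition function is given, asymptotically, by a mean-field variational formula. The main step is a container argument which finds the sharp growth rate of the weight of connected even subhypergraphs.

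## 1. Introduction

Ising models with higher-order interactions describe binary variables that influence each other in groups. They serve as models of peer effects in networks and of many-body forces in lattice systems. Fix $p\ge 3$, and call the $p$-element subsets of $[N]$ *edges*. An interaction tensor $J=(J_e)$ assigns a real number to each edge. The corresponding zero-field $p$-spin Ising model on $\{-1,1\}^N$ is

$$\mathbb P_J(x)=\frac{e^{\mathcal H_J(x)}}{2^NZ(J)},\qquad \mathcal H_J(x):=\sum_e J_ex_e,\qquad x_e:=\prod_{i\in e}x_i. \tag{1.1}$$

The inverse temperature is absorbed in $J$. Likelihood computations in this model require the partition function $Z(J)$, and Monte Carlo studies require samples from $\mathbb P_J$. We ask for which tensors these tasks are feasible.

The best understood case is the $p$-spin Curie-Weiss model, whose Hamiltonian is $N\beta\bar x^p$. It is governed by the function

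$$H_\beta(m):=\beta m^p-I(m),\qquad I(m):=\tfrac12\{(1+m)\log(1+m)+(1-m)\log(1-m)\},$$

and by the two constants

$$\beta_p':=\inf_{0<m<1}\frac{\tanh^{-1}m}{pm^{p-1}}\;<\;\tilde\beta_p:=\inf_{0<m\le1}\frac{I(m)}{m^p}.$$

A second local maximizer of $H_\beta$ appears at $\beta_p'$. It becomes global at $\tilde\beta_p$, where the model has a first-order transition (Mukherjee, Son and Bhattacharya, 2021). Samanta, Mukherjee and Zhang (2024) proved that the Glauber dynamics mixes in time $\Theta(N\log N)$ below $\beta_p'$ and is exponentially slow above it. They also showed that the slowdown can be avoided by restricting the chain to the correct phase. This remedy relies on the Hamiltonian being a function of $\bar x$, and it leaves open whether either threshold is a real obstruction for a general tensor. The gap between the two can be large. We have $\beta_3'\approx0.572$ and $\tilde\beta_3\approx 0.672$, while $\beta_p'\sim(\log p)/(2p)$ and $\tilde\beta_p\to\log2$ as $p\to\infty$.

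For pair interactions on graphs of bounded degree, the answer is known. Ferromagnets are always tractable (Jerrum and Sinclair, 1993). For antiferromagnets, approximating the partition function is tractable below the uniqueness threshold of the regular tree and NP-hard above it (Weitz, 2006; Sinclair, Srivastava and Thurley, 2014; Sly and Sun, 2014).

To describe what is known for $p\ge3$, define the *strength* and the *codegree* of a tensor by

$$\operatorname{str}(J):=\frac1p\max_i\sum_{e\ni i}|J_e|,\qquad \operatorname{cod}(J):=\max_{i\ne j}\sum_{e\supseteq\{i,j\}}|J_e|.$$

The Curie-Weiss model has strength $\beta+o(1)$ and codegree $O(1/N)$. A hypergraph is *linear* if any two of its edges share at most one vertex. Let $\mathcal L_d(\beta)$ be the set of tensors that are supported on a linear hypergraph of maximum degree at most $d$, with nonzero entries $\pm p\beta/d$. These have strength at most $\beta$ and codegree at most $p\beta/d$.

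Dobrushin's condition gives fast mixing when $\operatorname{str}(J)<1/(p(p-1))$. Anari, Jain, Koehler, Pham and Vuong (2024) and Mikulincer and Piana (2024) prove fast mixing under smallness conditions on operator norms. For $p=3$, Barvinok and Barvinok (2021) obtain zero-freeness and a quasi-polynomial algorithm when $\operatorname{str}(J)<1/3$. For general $p$, the zero-free regions of Barvinok (2024, 2026) reach strength of order $p^{-3/2}$. These results allow external fields and need no bound on the codegree. For hard-core type models on hypergraphs with small codegrees, Jenssen, Perkins, Potukuchi and Simkin (2026) find the asymptotic free energy up to the hypertree uniqueness threshold. For random couplings, see Schmidhuber and Zlokapa (2026). On the negative side, multi-spin ferromagnets are #BIS-hard in general (Goldberg and Jerrum, 2013), where #BIS is the problem of counting independent sets in bipartite graphs. Some hypergraph models are NP-hard even inside their uniqueness region (Bezáková et al., 2019).

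There is a barrier at strength $1/p$. Take a $d$-regular graph, and enlarge each of its edges by $p-2$ new vertices. This gives a linear hypergraph. Fixing the new spins leaves an arbitrary $2$-spin model with couplings $\pm p\beta/d$, which is NP-hard for $\beta>1/p$ and large $d$. Hence, unless NP = RP, no algorithmic criterion that survives arbitrary pinnings or arbitrary external fields can pass $1/p$.

In this paper, we show that the true threshold for tensors of small codegree is $\tilde\beta_p$. We obtain it from a criterion for individual tensors. Define the *mean-field ratio*

$$\rho(J):=\sup_{y\in[0,1]^N,\ y\ne0}\ \frac{\sum_e|J_e|\,y_e}{\sum_iI(y_i)}.$$

Mean-field theory predicts that the ferromagnet with couplings $|J_e|$ orders when $\rho(J)$ crosses $1$. Since $y_e\le\frac1p\sum_{i\in e}y_i^p$, we have

$$\rho(J)\le\operatorname{str}(J)/\tilde\beta_p, \tag{1.2}$$

with equality if all the sums $\sum_{e\ni i}|J_e|$ are equal. We prove that the high-temperature expansion of $Z(J)$ converges essentially up to $\rho(J)=1$, and no further.

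Mean-field theory is known to give $\log Z(J)$ up to a small multiple of $N$ in such settings (Basak and Mukherjee, 2017; Austin, 2019; Jain, Koehler and Risteski, 2019). An error of that size says nothing about zeros or relative approximation, since it can hide ordered regions of any size $o(N)$. Our main step makes the estimate local. We show that a typical term of the expansion, with $k$ edges, lies in a set of $O(k)$ vertices that can be specified at cost $e^{o(k)}$, and we apply mean-field theory inside that set.

Containers go back to Kleitman and Winston (1982) and Sapozhenko (1987). Jenssen, Perkins and Potukuchi (2023) used them to prove convergence of a cluster expansion on bipartite expanders. We assume no expansion, and we cannot afford to lose a constant factor per edge. The closest results in spirit are those of Borgs et al. (2020) and Coulson et al. (2020), which approach the first-order transition of the Potts model when the number of colors is large.

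## 2. Main Results

We begin with the zeros of the partition function. Note that $Z(J)=2^{-N}\sum_x e^{\mathcal H_J(x)}$ makes sense for complex tensors.

**Theorem 2.1.** *For every $p\ge3$, $b>0$ and $\eta\in(0,1)$, there is $\delta>0$ such that the following hold for every $N$ and every tensor $J$ with $\operatorname{str}(J)\le b$ and $\operatorname{cod}(J)\le\delta$.*

1. *If $\rho(J)\le1-\eta$, then $Z(J')\ne0$ for every complex tensor $J'$ with $|J'_e|\le|J_e|$ for all $e$.*
2. *If $\rho(J)\ge1+\eta$, then $Z(J')=0$ for some such tensor $J'$.*

The constant $\delta$ does not depend on $N$, so the theorem applies to hypergraphs of bounded degree. No regularity, girth or expansion is assumed. The proof is given in Section 3.

Our second result locates the computational threshold. An FPRAS is a randomized algorithm that, with probability at least $3/4$, returns $Z(J)$ within a factor $e^{\varepsilon}$, in time polynomial in the input size and $1/\varepsilon$.

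**Theorem 2.2.** *Let $p\ge3$, and let $\beta>0$ be rational.*

1. *If $\beta<\tilde\beta_p$, there is $\delta>0$ such that the following hold for the tensors with $\operatorname{str}(J)\le\beta$ and $\operatorname{cod}(J)\le\delta$.*

   (a) *There is an FPRAS for $Z(J)$.*

   (b) *If the support of $J$ has maximum degree $\Delta\ge2$, then $Z(J)$ can be approximated within a factor $e^\varepsilon$ deterministically, in time $(N/\varepsilon)^{O(\log\Delta)}$.*

   (c) *If all $J_e\ge0$, one can sample from $\mathbb P_J$ within total variation distance $\varepsilon$, in time polynomial in $N$ and $1/\varepsilon$.*

   *More generally, (a)–(c) hold under the hypotheses of Theorem 2.1 (1), for a possibly smaller $\delta$.*

2. *If $\beta>\tilde\beta_p$, the following hold.*

   (a) *There is $c>0$ such that for all large $d$, unless NP = RP, no randomized polynomial-time algorithm approximates $Z(J)$ within a factor $e^{cN}$ on $\mathcal L_d(\beta)$. Nor does any such algorithm sample from $\mathbb P_J$ on $\mathcal L_d(\beta)$ within total variation distance $1/4$.*

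   (b) *For every $\delta>0$, an FPRAS for the nonnegative tensors with $\operatorname{str}(J)\le\beta$ and $\operatorname{cod}(J)\le\delta$ would give an FPRAS for #BIS.*

Thus, on linear hypergraphs of maximum degree $d$, approximation becomes hard at coupling size $(1+o(1))\,p\tilde\beta_p/d$ as $d\to\infty$. Uniqueness on the $d$-regular linear hypertree fails much earlier. Indeed, the tree recursion

$$z\mapsto(d-1)\tanh^{-1}\!\big(\tanh(p\beta/d)\tanh^{p-1}z\big)$$

converges to $z\mapsto p\beta\tanh^{p-1}z$. For $\beta>\beta_p'$ and large $d$, it therefore has a positive fixed point in addition to $0$. The metastability of the Curie-Weiss model also persists.

**Proposition 2.3.** *For every $\beta>\beta_p'$ and all large $d$ and $N$, there is a nonnegative $J\in\mathcal L_d(\beta)$ whose Glauber dynamics has mixing time $e^{\Omega(N)}$.*

So for $\beta_p'<\beta<\tilde\beta_p$, the Glauber dynamics can be exponentially slow, and yet every ferromagnet in the class can be simulated in polynomial time. Theorem 2.2 and Proposition 2.3 are proved in Section 4.

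## 3. Proof of Theorem 2.1

For a set $F$ of edges, let $V(F)$ be the set of vertices that it covers, and write $w(F):=\prod_{e\in F}w_e$. Call $F$ *even* if every vertex lies in an even number of its edges. A *polymer* is a nonempty, connected, even set of edges. We write $w|_U$ for the restriction of a tensor $w$ to the edges inside $U$. The heart of the paper is the following estimate, which we prove in the next three subsections.

**Proposition 3.1.** *For every $b,\varepsilon>0$ and $\eta\in(0,1)$, there is $\delta>0$ such that every nonnegative tensor $w$ with $\operatorname{str}(w)\le b$, $\operatorname{cod}(w)\le\delta$ and $\rho(w)\le1-\eta$ satisfies*

$$\sum_{\text{polymers }F:\ v\in V(F)}w(F)\le\varepsilon\qquad\text{for every vertex }v.$$

### 3.1. An exploration process

Consider any hypergraph whose edges have at most $p$ vertices. Fix an order on its edges and a root $v$. The exploration process maintains a set $K$ of edges, initially empty, and the vertex set $V=\{v\}\cup V(K)$. Some vertices of $V$ are marked as retired.

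At each step, a deterministic rule selects a vertex $u\in V$ that is not retired. With probability $1/2$, the vertex $u$ is retired. With probability $r_V(u,e)$, an edge $e\ni u$ outside $K$ is added to $K$, where $\sum_{e\ni u}r_V(u,e)\le1/2$. With the remaining probability, the process aborts. It ends when all of $V$ is retired.

Every connected edge set $F$ covering $v$ has a *canonical run*. In this run, whenever $u$ is selected, we add the first edge of $F\setminus K$ containing $u$, and we retire $u$ if there is none. The run ends with $K=F$. Canonical runs of different sets are disjoint events. Hence, if $r(e)$ denotes the probability with which $e$ is added in the canonical run of $F$, then

$$\sum_F2^{-|V(F)|}\prod_{e\in F}r(e)\le1. \tag{3.1}$$

Taking $r_V(u,e)=w_e/(2D)$ gives a standard bound.

**Lemma 3.1.** *If the edges at each vertex have total weight at most $D$, then the connected sets of $n$ edges covering $v$ have total weight at most $(2^{p+1}D)^n$.*

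### 3.2. Most polymers are clustered

In this subsection and the next, $w\ge0$ satisfies $\operatorname{str}(w)\le b$ and $\operatorname{cod}(w)\le\delta\le1$. We put $D:=\max\{1,p(p-1)b\}$, and we let $\mathcal F_k$ be the set of polymers with $k$ edges that cover $v$. Such a polymer has at most $pk/2$ vertices.

Let $A_{ij}:=\sum_{e\supseteq\{i,j\}}w_e$ for $i\ne j$, and $A_{ii}:=0$. Define

$$P:=A/D,\qquad G:=\sum_{m\ge1}\frac{P^m}{m(m+1)}.$$

The matrices $P$ and $G$ are symmetric and nonnegative, with row sums at most $1$ and entries at most $\delta$. Comparing the coefficients of $P^m$ gives the entrywise inequalities

$$P+PG\le3G,\qquad G^2\le8G. \tag{3.2}$$

For the second one, put $c_m=1/(m(m+1))$ and note that $\sum_{i+j=m}c_ic_j\le2c_{\lceil m/2\rceil}\le8c_m$.

Write $G(B,S):=\sum_{i\in B,j\in S}G_{ij}$, and $G(u,S):=G(\{u\},S)$. By the Cauchy-Schwarz inequality and (3.2),

$$G(B,S)^2\le\|G\mathbf 1_B\|_2^2\,|S|\le8\,G(B,B)\,|S|. \tag{3.3}$$

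We measure how isolated a vertex $u$ is from a set $V$ by

$$g_V(u):=\delta+G(u,V)\in[\delta,2],\qquad\ell_V(u):=\sqrt{\log(2/g_V(u))}.$$

For a polymer $F$ with vertex set $S$, put $L(F):=\sum_{u\in S}\ell_S(u)$.

**Lemma 3.2.** *There is $C_0=C_0(p,b)\ge1$ such that for all $k$,*

$$\sum_{F\in\mathcal F_k}w(F)\,e^{L(F)/(4p)}\le C_0^k.$$

*Proof.* Run the exploration with the rule that selects a non-retired vertex $u$ maximizing $\ell_V(u)$. Take

$$r_V(u,e):=\frac{w_e\,\kappa_V(u,e)}{8D},\qquad\kappa_V(u,e):=1+\frac1{g_V(u)}\sum_{j\in e\setminus\{u\}}\big(\mathbf 1_V(j)+g_V(j)\big).$$

This choice is admissible, because (3.2) gives

$$\sum_{e\ni u}w_e\kappa_V(u,e)\le D+D\,\frac{[P(\mathbf 1_V+g_V)](u)}{g_V(u)}\le4D.$$

Fix $F\in\mathcal F_k$ with vertex set $S$. Consider a step of its canonical run at which $e$ is added from $u$, and write $\kappa_e$ for the value of $\kappa_V(u,e)$. No vertex of $e\cap V$ is retired at this time, so $u$ maximizes $\ell_V$ on $e\cap V$.

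If $|e\cap V|\ge2$, then $\kappa_e\ge1/g_V(u)$. Hence

$$\log\kappa_e\ge\ell_V(u)^2-\log2\ge\ell_V(u)-1.$$

If $e\cap V=\{u\}$, then for each of the $p-1\ge2$ vertices $j\in e\setminus V$,

$$\log\kappa_e\ge\big(\ell_V(u)^2-\ell_V(j)^2\big)_+\ge\ell_V(u)-\ell_V(j)-1,$$

and we average over $j$. Since $\kappa_e\ge1$, in both cases we obtain

$$p(1+\log\kappa_e)\ge\sum_{j\in e\cap V}\ell_V(j)-\frac12\sum_{j\in e\setminus V}\ell_V(j). \tag{3.4}$$

Now sum (3.4) over $e\in F$. Every $j\in S$ lies in at least two edges of $F$. So it appears in the first sum at least once, with $\ell_V(j)\ge\ell_S(j)$. Every $j\ne v$ appears in the second sum exactly once, with a value that we call $\ell^*(j)$. Therefore,

$$p\sum_{e\in F}(1+\log\kappa_e)\ge L(F)-\frac12\sum_{j\ne v}\ell^*(j). \tag{3.5}$$

It remains to compare $\ell^*$ with $\ell_S$. For integers $n\ge1$, let

$$B_n:=\{j\in S\setminus\{v\}:\ n\le\ell^*(j)<n+1,\ \ \ell_S(j)\le2n/3\}.$$

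Let $j\in B_n$, and let $V$ and $e$ be the vertex set and the edge at the step that discovers $j$. Then $\delta\le g_V(j)\le2e^{-n^2}$, and so

$$G(j,V\cup e)\le G(j,V)+p\delta\le2pe^{-n^2}.$$

For any two vertices of $B_n$, one is discovered no later than the other. By symmetry of $G$, it follows that $G(B_n,B_n)\le4pe^{-n^2}|B_n|$. On the other hand, each $j\in B_n$ satisfies

$$G(j,S)\ge2e^{-4n^2/9}-2e^{-n^2}\ge\tfrac12e^{-4n^2/9}.$$

Inserting these two bounds in (3.3) gives $|B_n|\le128p\,e^{-n^2/9}|S|$. A vertex that lies in no $B_n$ has $\ell^*(j)\le\frac32\ell_S(j)+1$. Thus

$$\sum_{j\ne v}\ell^*(j)\le\tfrac32L(F)+|S|+\sum_{n\ge1}(n+1)|B_n|\le\tfrac32L(F)+O_p(k).$$

By (3.5), we get $\prod_{e\in F}\kappa_e\ge\exp\{L(F)/(4p)-O_p(k)\}$. The lemma now follows from (3.1). ∎

Put $M:=4p\log(2C_0)$, and call $F\in\mathcal F_k$ *clustered* if $L(F)\le Mk$. By Lemma 3.2, the other polymers in $\mathcal F_k$ have total weight at most $2^{-k}$.

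The next lemma says that a clustered polymer has no large, weakly interacting set of vertices. If $B$ is an ordered set, $B_{<u}$ denotes the set of its elements preceding $u$. Define

$$\gamma(\theta):=5p\,\theta^{1/4}+\frac{2M}{\sqrt{\log(1/\theta)}},$$

and note that $\gamma(\theta)\to0$ as $\theta\to0$.

**Lemma 3.3.** *Let $F\in\mathcal F_k$ be clustered, and let $\delta\le\theta<1$. If an ordered set $B\subseteq V(F)$ satisfies $G(u,B_{<u})<\theta$ for all $u\in B$, then $|B|\le\gamma(\theta)k$.*

*Proof.* Let $S=V(F)$. We have $G(B,B)\le(2\theta+\delta)|B|\le3\theta|S|$, so (3.3) gives $G(B,S)\le5\sqrt\theta\,pk$. Hence at most $5p\theta^{1/4}k$ vertices $u\in B$ have $G(u,S)\ge\theta^{1/4}$. Every other $u\in B$ has $g_S(u)\le2\theta^{1/4}$, that is, $\ell_S(u)\ge\frac12\sqrt{\log(1/\theta)}$. Since $L(F)\le Mk$, there are at most $2Mk/\sqrt{\log(1/\theta)}$ of these. ∎

### 3.3. Containers for clustered polymers

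**Lemma 3.4.** *For every $\varepsilon>0$, there is $\delta_0=\delta_0(p,b,\varepsilon)>0$ with the following property. If $\delta\le\delta_0$ and $\rho(w)\le1$, then for every $k$, the clustered polymers in $\mathcal F_k$ have total weight at most $e^{3\varepsilon k}$.*

*Proof.* Let $C_1:=2^{2p+2}(D+1)$. Choose $\theta$, $q$ and $\theta'$ in $(0,1)$, in this order, so that

$$\gamma(\theta)\log C_1\le\varepsilon,\qquad3pq\log C_1+2pq\log\frac2{q\theta}\le\varepsilon,\qquad\gamma(\theta')\le q.$$

Finally, choose $\delta_0\le\min\{\theta',q^2\theta/4\}$ so small that

$$\log Z(w|_U)\le\frac{\varepsilon\theta'}{4p}|U|\qquad\text{for every }U\subseteq[N]. \tag{3.6}$$

This is possible by the mean-field bound in Lemma A.1, since $\rho(w)\le1$ means that $\mathcal H_w(y)\le\sum_iI(y_i)$ on $[-1,1]^N$.

Fix a clustered $F\in\mathcal F_k$ with vertex set $S$. Order $S$ by the time of discovery in a canonical run, breaking ties arbitrarily. Each $u\ne v$ has a *parent edge*, which discovered it, and a *parent*, the earlier vertex from which that edge was added.

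*Step 1: a small set that determines a container.* Scan $S$ in order, and put $u$ in a set $R'$ if $G(u,R'_{<u})<\theta'$. Then $v\in R'$, and $|R'|\le qk$ by Lemma 3.3. For every $X\supseteq R'$, the construction gives

$$S\subseteq U(X):=X\cup\{u\in[N]:G(u,X)\ge\theta'\}.$$

Also $|U(X)|\le2|X|/\theta'$, because the row sums of $G$ are at most $1$.

*Step 2: a small set that is close to most vertices.* Let $B:=\{u\in S:G(u,S_{<u})<\theta\}$. By Lemma 3.3, $|B|\le\gamma(\theta)k$. For a set $R\subseteq S$, call $u\in S$ *anchored* if $G(u,R_{<u})\ge q\theta/2$.

Let $R$ contain each vertex of $S$ independently with probability $q$. For $u\in S\setminus B$, the variable $G(u,R_{<u})$ has mean $\mu\ge q\theta$ and variance at most $\delta\mu$. By Chebyshev's inequality, $u$ fails to be anchored with probability at most $4\delta/(q\theta)\le q$. So the expectation of $|R|$ plus the number of unanchored vertices outside $B$ is at most $2q|S|\le pqk$. We fix an outcome $R$ for which this sum is at most $pqk$.

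Put $X:=R\cup R'$. Then $|X|\le2pqk$, and $S$ has at most $(\gamma(\theta)+pq)k$ unanchored vertices.

*Step 3: connecting $X$ to the root.* From each vertex of $X$, pass to the parent repeatedly until the current vertex is anchored or is $v$. Let $T\subseteq F$ be the set of parent edges used, and let $Y$ be the set of anchored vertices at which the paths stop. Then

$$|T|\le(\gamma(\theta)+pq)k,\qquad|Y|\le|X|\le2pqk.$$

For each $y\in Y$, choose a vertex $\phi(y)\in R_{<y}$, and let $\Gamma$ be the set of pairs $\{y,\phi(y)\}$. Give a pair $\{i,j\}$ the weight $G_{ij}$, and let $G(\Gamma)$ be the product of the weights in $\Gamma$. Different maps $\phi$ give different sets $\Gamma$. Summing over all choices,

$$\sum_\Gamma G(\Gamma)=\prod_{y\in Y}G(y,R_{<y})\ge(q\theta/2)^{2pqk}. \tag{3.7}$$

Every vertex other than $v$ on one of the paths is joined to an earlier such vertex by an element of $T\cup\Gamma$. Therefore $T\cup\Gamma$ is connected, and it covers $v$ and all of $X$. (If it is empty, then $X=\{v\}$.) It has at most $n_0:=(\gamma(\theta)+3pq)k$ elements.

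*Step 4: summation.* The hypergraph consisting of all edges, weighted by $w$, and all pairs, weighted by $G$, has weighted degrees at most $D+1$. Given a connected set $T\cup\Gamma$ with $n$ elements, there are at most $2^{pn}$ choices for $X$. So by Lemma 3.1, the triples $(T,\Gamma,X)$ that can arise satisfy

$$\sum_{(T,\Gamma,X)}w(T)\,G(\Gamma)\le\sum_{0\le n\le n_0}\big(2^{2p+1}(D+1)\big)^n\le C_1^{n_0}. \tag{3.8}$$

Fix such a triple, and put $U:=U(X)$, so that $|U|\le4pk/\theta'$. Let $O$ be the set of vertices of odd degree in $T$. If $F$ gives rise to this triple, then $F':=F\setminus T$ lies inside $U$, and its vertices of odd degree form the set $O$. Let $\mathbb E$ denote expectation over uniform spins. Since $w_e\le\delta\le1$, the total weight of all such sets $F'$ is

$$\mathbb E\Big[\prod_{i\in O}x_i\prod_{e\subseteq U}(1+w_ex_e)\Big]\le\mathbb E\prod_{e\subseteq U}(1+w_ex_e)\le Z(w|_U)\le e^{\varepsilon k}, \tag{3.9}$$

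where the last step uses (3.6).

The polymer $F$ is determined by $T$ and $F'$, and $w(F)=w(T)w(F')$. Combining (3.7), (3.8) and (3.9), we conclude that

$$\sum_{F\text{ clustered}}w(F)\le\Big(\frac2{q\theta}\Big)^{2pqk}C_1^{n_0}\,e^{\varepsilon k}\le e^{3\varepsilon k}.\qquad∎$$

*Proof of Proposition 3.1.* Apply the preceding lemmas to $\hat w:=w/(1-\eta)$, which has $\rho(\hat w)\le1$. Put $W_k:=\sum_{F\in\mathcal F_k}\hat w(F)$. We must bound $\sum_k(1-\eta)^kW_k$.

Choose $\varepsilon'>0$ with $(1-\eta)e^{3\varepsilon'}\le1-\eta/2$. For small $\delta$, Lemmas 3.2 and 3.4 give $W_k\le2^{-k}+e^{3\varepsilon'k}$. Hence the terms with $k>k_0$ contribute at most $\varepsilon/2$, for some $k_0=k_0(\eta,\varepsilon)$.

For $k\le k_0$, every vertex of a polymer with vertex set $S$ has $g_S(u)=O_{p,k_0,\eta}(\delta)$. Thus $L(F)\to\infty$ uniformly as $\delta\to0$. By Lemma 3.2, these terms also contribute at most $\varepsilon/2$ once $\delta$ is small. ∎

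### 3.4. Proof of Theorem 2.1 (1)

Put $t_e:=\tanh J'_e$. For $\Lambda\subseteq[N]$, let $\Xi_\Lambda$ be the sum of $t(F)$ over all even sets $F$ of edges inside $\Lambda$, including the empty set. Expanding $e^{J'_ex_e}=(1+t_ex_e)\cosh J'_e$ gives

$$Z(J'|_\Lambda)=\Xi_\Lambda\prod_{e\subseteq\Lambda}\cosh J'_e. \tag{3.10}$$

Choose $a>0$ with $e^{(p+1)a}(1-\eta)\le1-\eta/2$, and let $w_e:=e^{(p+1)a}|J_e|$. For small $\delta$, we have $\cosh J'_e\ne0$ and $|t_e|\le\tan|J_e|\le e^a|J_e|$. So Proposition 3.1, applied to $w$, gives

$$\sum_{\text{polymers }F:\ v\in V(F)}|t(F)|\,e^{a|V(F)|}\le1-e^{-a}\qquad\text{for every }v. \tag{3.11}$$

This is a form of the criterion of Kotecký and Preiss (1986), and we recall the short argument. We claim that $\Xi_\Lambda\ne0$ and $|\Xi_\Lambda|\ge e^{-a}|\Xi_{\Lambda\setminus\{v\}}|$ for all $v\in\Lambda$. Splitting off the component of $v$ gives

$$\Xi_\Lambda=\Xi_{\Lambda\setminus\{v\}}+\sum_{\text{polymers }F:\ v\in V(F)\subseteq\Lambda}t(F)\,\Xi_{\Lambda\setminus V(F)}.$$

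By induction on $|\Lambda|$, we have $|\Xi_{\Lambda\setminus V(F)}|\le e^{a|V(F)|}|\Xi_{\Lambda\setminus\{v\}}|$. The claim then follows from (3.11), and $Z(J')\ne0$ by (3.10). ∎

### 3.5. Proof of Theorem 2.1 (2)

Let $w_e:=|J_e|$, and choose $y\in[0,1]^N\setminus\{0\}$ with $\mathcal H_w(y)\ge(1+3\eta/4)\sum_iI(y_i)$. Put $\theta:=\min\{1,\eta/(4pb)\}$ and $U:=\{i:y_i\ge\theta\}$. Since $p\ge3$ and $I(m)\ge m^2/2$, an edge not contained in $U$ has $y_e\le\theta\sum_{i\in e}I(y_i)$. Hence

$$\mathcal H_{w|_U}(y)\ge(1+\eta/2)\sum_iI(y_i),$$

and in particular $U\ne\emptyset$. With $r:=(1+\eta/4)/(1+\eta/2)<1$, the lower bound in Lemma A.1 gives

$$\log Z(rw|_U)\ge\eta\theta^2|U|/8. \tag{3.12}$$

Suppose that the assertion fails along a sequence of tensors whose codegrees tend to $0$. Then the functions $f(z):=|U|^{-1}\log Z(zw|_U)$ are analytic on the unit disc, with $f(0)=0$ and $\operatorname{Re}f\le b$. So they form a normal family. By (1.2) and Lemma A.1, they tend to $0$ for real $0\le z<\min\{1,\tilde\beta_p/b\}$. By Vitali's theorem, they tend to $0$ on the whole open disc. This contradicts (3.12). ∎

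## 4. Proof of Theorem 2.2

By (1.2), it suffices to prove part (1) when $\operatorname{str}(J)\le b$, $\rho(J)\le1-\eta$ and $\operatorname{cod}(J)$ is small. In Sections 4.1 and 4.2, implied constants and $C$ depend only on $p$, $b$ and $\eta$. Real numbers are computed to polynomially many bits.

### 4.1. Approximating the partition function

We use the interpolation method of Barvinok (2016). Let $R:=1+\eta/2$. By Theorem 2.1 (1) applied to $RJ$, the function $\log Z(zJ)=\sum_{k\ge1}a_kz^k$ is analytic for $|z|\le R$. Its real part is at most $RbN$, so Carathéodory's inequality gives $|a_k|\le2bNR^{1-k}$. Hence $\sum_{k\le m}a_k$ is within $\varepsilon/2$ of $\log Z(J)$, for some $m=O(\log(N/\varepsilon))$.

The coefficients are

$$a_k=\frac1{k!}\sum_{e_1,\dots,e_k}J_{e_1}\cdots J_{e_k}\operatorname{cum}(x_{e_1},\dots,x_{e_k}), \tag{4.1}$$

where $\operatorname{cum}$ is the joint cumulant under uniform spins. Each cumulant can be computed from the moment-cumulant recursion in time $3^k\operatorname{poly}(k,N)$.

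Let $\tau=\tau(e_1,\dots,e_k)$ be the number of spanning trees of the graph on $[k]$ that joins $i$ and $j$ when $e_i\cap e_j\ne\emptyset$. This is a dependency graph for $x_{e_1},\dots,x_{e_k}$. The joint cumulant of $k$ variables bounded by $1$ is at most $2^{k-1}$ times the number of spanning trees of a dependency graph, in absolute value (Féray, Méliot and Nikeghbali, 2016, Chapter 9). Thus

$$|\operatorname{cum}(x_{e_1},\dots,x_{e_k})|\le2^{k-1}\tau. \tag{4.2}$$

To prove (a), we estimate (4.1) by importance sampling. Draw a uniform labelled tree on $[k]$, rooted at $1$. Set $e_1=e$ with probability $|J_e|/(bN)$. If $i$ is the parent of $j$, set $e_j=e$ with probability $|J_e|/(p^2b)$, for each $e$ that meets $e_i$. These probabilities sum to at most $1$, and with the remaining probability we return $0$. A given tuple is produced with probability

$$\frac{\tau}{k^{k-2}}\cdot\frac{|J_{e_1}\cdots J_{e_k}|}{bN(p^2b)^{k-1}},$$

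which is computable by the matrix-tree theorem. Return the corresponding term of (4.1), divided by this probability. By (4.2), this estimator of $a_k$ is unbiased, and it is bounded in absolute value by

$$\frac{k^{k-2}}{k!}\,bN(2p^2b)^{k-1}\le NC^k.$$

For $k\le m$, this is polynomial in $N/\varepsilon$. By Hoeffding's inequality, polynomially many repetitions give every $a_k$ within $\varepsilon/(2m)$, with failure probability as small as any prescribed inverse polynomial. This proves (a).

For (b), we argue as in Patel and Regts (2017). Group the tuples in (4.1) into multisets. By (4.2), only multisets with connected support contribute. There are at most $N(C\Delta)^k$ of these, and the exploration process enumerates them. So the $a_k$ with $k\le m$ can be computed exactly in the stated time. ∎

### 4.2. Sampling ferromagnetic models

Let $t_e:=\tanh J_e\ge0$. We first sample an even set $\mathbf F$ with probability proportional to $t(\mathbf F)$. We do so one component at a time, as in Helmuth, Perkins and Regts (2020).

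Start with $\Lambda=[N]$, and pick $v\in\Lambda$. In the model on $\Lambda$, the component of $v$ equals $F$ with probability

$$t(F)\,\Xi_{\Lambda\setminus V(F)}/\Xi_\Lambda. \tag{4.3}$$

Here $F=\emptyset$ is allowed, with $V(F)=\{v\}$. Given this component, the rest of $\mathbf F$ follows the model on $\Lambda\setminus V(F)$.

The ratio in (4.3) is at most $1$. In the notation of Section 3.4, we have $t(F)\le e^{-a|F|}w(F)$. So by Proposition 3.1, the component has more than $m$ edges with probability at most $e^{-am}$. We take $m=O(\log(N/\varepsilon))$ and discard the larger components.

Run the exploration process in $\Lambda$ with $r_V(u,e)=t_e/(2D)$. Reject unless the run is the canonical run of an even set $F$ with at most $m$ edges. In that case, accept with probability

$$\frac{2^{|V(F)|}(2D)^{|F|}}{K}\cdot\frac{\Xi_{\Lambda\setminus V(F)}}{\Xi_\Lambda}\le1,\qquad K:=2(2^{p+1}D)^m.$$

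One trial returns $F$ with probability equal to (4.3) divided by $K$, and $K$ is polynomial in $N/\varepsilon$. By (3.10) and part (a), the ratio can be estimated with any inverse polynomial relative error and failure probability. So polynomially many trials sample the component within total variation distance $\varepsilon/N$. After at most $N$ rounds, we have $\mathbf F$ within distance $\varepsilon$.

We pass from $\mathbf F$ to spins by the coupling of Grimmett and Janson (2009). Form a set $\omega$ by adding each edge $e\notin\mathbf F$ to $\mathbf F$ independently with probability $t_e$. Then choose $x$ uniformly among the solutions of $x_e=1$, $e\in\omega$, by Gaussian elimination over $\mathbb F_2$. If this system has rank $r$, then it has $2^{N-r}$ solutions, and $\omega$ has $2^{|\omega|-r}$ even subsets. Hence the probability of $x$ is proportional to

$$\sum_\omega\ \prod_{e\in\omega}2t_e\mathbf 1\{x_e=1\}\prod_{e\notin\omega}(1-t_e)=\prod_e(1+t_ex_e),$$

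which is proportional to $\mathbb P_J(x)$. This proves (c). ∎

### 4.3. Proof of Theorem 2.2 (2)

*Part (a).* Since $\beta>\tilde\beta_p$, there are $m\in(0,1)$ and $c>0$ with $H_\beta(m)\ge10c$. Fix $0<\zeta\le c/(2\beta)$.

Consider systems of equations $\prod_{i\in E_r}\sigma_i=s_r$, $r\in[n]$, in $\pm1$ variables, with $|E_r|=p$. By Håstad (2001), it is NP-hard to distinguish the following two cases:

- some assignment satisfies at least a fraction $1-\zeta$ of the equations;
- no assignment satisfies more than a fraction $1/2+\zeta$.

Let variable $i$ occur in $d_i$ equations, and let $B$ be a large constant. Replace variable $i$ by a block of $Bd_i$ spins, so that $N=Bpn$. For each $r$, spread a total coupling $s_rp\beta B$ evenly over the edges that have one vertex in each block of $E_r$. The resulting tensor has $\operatorname{str}(J)\le\beta$ and $\operatorname{cod}(J)\le p\beta/B$. If $\bar x_i$ is the mean spin of block $i$, then

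$$\mathcal H_J(x)=\frac{\beta N}n\sum_rs_r\prod_{i\in E_r}\bar x_i.$$

In the second case, multilinearity gives $\max_x\mathcal H_J(x)\le2\zeta\beta N\le cN$. In the first case, let $\sigma$ be a good assignment, and take $y=m\sigma_i$ on block $i$ in the lower bound of Lemma A.1. This gives

$$\log Z(J)\ge N\big(\beta(1-2\zeta)m^p-I(m)\big)\ge9cN.$$

Now take $d$ large, and then $B$ large. Lemma A.2 produces $J'\in\mathcal L_d(\beta)$ such that $\max_x|\mathcal H_J-\mathcal H_{J'}|\le cN$ with probability at least $9/10$. On this event, $\log Z(J')\ge8cN$ in the first case, and $\max_x\mathcal H_{J'}\le2cN$ in the second.

An approximation of $Z(J')$ within a factor $e^{cN}$ separates the two cases. So does a sample, since the event $\mathcal H_{J'}(x)>3cN$ has probability at least $1-e^{-5cN}$ in the first case and is impossible in the second. Either algorithm would give NP ⊆ BPP, and hence NP = RP.

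*Part (b).* Following an idea of Goldberg and Jerrum (2012), we use the two phases at a first-order transition as the two states of a new variable.

Write $H:=H_{\tilde\beta_p}$. Its maximum value is $0$. Its global maximizers are $0$, one point $m_*>0$, and also $-m_*$ if $p$ is even, and $H''<0$ at each of them (Mukherjee, Son and Bhattacharya, 2021). For blocks $x,x'$ of $n$ spins, define

$$Q(x):=\frac{p!}{n^p}\sum_{|e|=p}x_e,\qquad Q'(x,x'):=\frac{2(p-2)!}{n^p}\sum_{|e|=p-2,\ |e'|=2}x_ex'_{e'}.$$

Then $Q=\bar x^p+O(1/n)$ and $Q'=\bar x^{p-2}(\bar x')^2+O(1/n)$.

Let $\nu$ be the model on one block with Hamiltonian $n\tilde\beta_pQ$, and let $Z_\nu$ be its partition function. Say that a block has phase $0$ if $|\bar x|\le n^{-1/3}$, and phase $1$ if $\bar x$ is within $n^{-1/3}$ of a nonzero global maximizer. By Stirling's formula, $\nu(\bar x=m)=e^{nH(m)+O(\log n)}$ for each possible value $m$. So the two phases have probabilities $\pi_0,\pi_1\ge n^{-O(1)}$, and a block has no phase with probability $e^{-\Omega(n^{1/3})}$. The numbers $\pi_0$, $\pi_1$ and $Z_\nu$ can be computed in time polynomial in $n$, because $Q$ is a function of $\bar x$.

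Take a bipartite graph with $k$ vertices, sides $V_1,V_2$ and edge set $E\subseteq V_1\times V_2$. Given $\varepsilon\in(0,1)$, put $K:=k+\log(1/\varepsilon)$. Give each vertex $g$ a block $x^g$ with Hamiltonian $n\tilde\beta_pQ(x^g)$, and add

$$W:=m_*^{-p}\Big[\sum_g\lambda_gQ(x^g)+K\sum_{(g,h)\in E}Q'(x^g,x^h)\Big],\qquad\lambda_g:=\log\frac{\pi_0}{\pi_1}-K\deg(g)\mathbf 1\{g\in V_1\}.$$

We have $|W|=O(\Theta)$, where $\Theta:=k\log n+Kk^2$. Let $n$ be a sufficiently large polynomial in $k/\varepsilon$, so that $\Theta n^{-1/3}$ is much smaller than $\varepsilon$. The resulting tensor $J$ is then nonnegative, with

$$\operatorname{str}(J)\le\tilde\beta_p+O(\Theta/n)\le\beta,\qquad\operatorname{cod}(J)=O(1/n)\le\delta.$$

If the blocks have phases $\xi_g\in\{0,1\}$, then

$$W=\sum_g\lambda_g\xi_g+K\sum_{(g,h)\in E}\xi_g\xi_h+O(\Theta n^{-1/3}).$$

Configurations in which some block has no phase contribute at most $k\,e^{O(\Theta)-\Omega(n^{1/3})}$ to $\mathbb E_{\nu^{\otimes k}}e^W$, which is negligible compared with $\varepsilon\pi_0^k$. Therefore,

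$$\frac{Z(J)}{Z_\nu^k}=\mathbb E_{\nu^{\otimes k}}e^W=e^{O(\varepsilon)}\,\pi_0^k\sum_{\xi\in\{0,1\}^k}\exp\Big(-K\sum_{(g,h)\in E}\xi_g(1-\xi_h)\Big).$$

A term of this sum equals $1$ exactly when $\{g\in V_1:\xi_g=1\}\cup\{h\in V_2:\xi_h=0\}$ is an independent set. The other terms add up to at most $2^ke^{-K}\le\varepsilon$. So an approximation of $Z(J)$ gives the number of independent sets within a factor $e^{O(\varepsilon)}$. ∎

### 4.4. Proof of Proposition 2.3

The derivative $H_\beta'$ is negative just to the right of $0$. Since $\beta>\beta_p'$, it is positive at some $m_2\in(0,1)$. So there are $m_1\in(0,m_2)$ and $c>0$ with $H_\beta(m_1)\le\min\{H_\beta(0),H_\beta(m_2)\}-4c$.

The tensor with all entries $\beta p!/N^{p-1}$ has strength at most $\beta$, codegree $O(1/N)$ and Hamiltonian $N\beta\bar x^p+O(1)$. By Lemma A.2, there is a nonnegative $J\in\mathcal L_d(\beta)$ with $|\mathcal H_J(x)-N\beta\bar x^p|\le cN$ for all $x$.

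By Stirling's formula, for large $N$, the set $\{|\bar x-m_1|\le2/N\}$ has probability at most $e^{-cN}$ times that of each of the sets $\{\bar x\le m_1\}$ and $\{\bar x>m_1\}$. Every transition between these two sets starts in the first set mentioned. The bottleneck bound (Levin, Peres and Wilmer, 2009, Theorem 7.3) completes the proof. ∎

## 5. Discussion

We have shown that, of the two thresholds of the $p$-spin Curie-Weiss model, it is the static one that governs computation on general hypergraphs with small codegrees. Metastability appears at $\beta_p'$ and can defeat the Glauber dynamics, but it does not make the model hard.

Both structural assumptions are needed. For $p=2$, the weight $1/2$ in (3.4) becomes $1$, and Lemma 3.2 breaks down. As for the codegree, let $p=4$, replace each vertex of a $d$-regular graph by a pair of spins, and give each graph edge the coupling $-4\beta/d$ on its four spins. This tensor has strength $\beta$. In terms of the products of paired spins, it is a $2$-spin antiferromagnet, which is NP-hard for $\beta>1/4$ and large $d$. This is far below $\tilde\beta_4\approx0.689$.

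Several questions remain open. First, our sampler needs nonnegative couplings. For couplings of both signs, we approximate $Z(J)$ up to $\tilde\beta_p$, but we do not obtain a sampler. The usual reduction from sampling to counting is unavailable, since pinning spins can make the model hard. Second, our results are for zero external field. It would be interesting to know whether the sampler extends to ferromagnets in a field, up to the Curie-Weiss coexistence curve. Finally, our value of $\delta$ is very small, and the degree of the polynomial running time grows as $\beta\uparrow\tilde\beta_p$. We do not know the threshold for a given degree $d$, or whether a Markov chain such as the Swendsen-Wang dynamics, started in the disordered phase, gives a practical algorithm in the same range.

## Appendix A. Technical Results

The first lemma is a mean-field bound in the form that we need. Its proof is a variant of correlation rounding (see Jain, Koehler and Risteski, 2019).

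**Lemma A.1.** *For every $b,\varepsilon>0$, there is $\delta>0$ such that every real tensor $J$ on $n$ vertices with $\operatorname{str}(J)\le b$ and $\operatorname{cod}(J)\le\delta$ satisfies*

$$0\le\log Z(J)-\max_{y\in[-1,1]^n}\Big\{\mathcal H_J(y)-\sum_iI(y_i)\Big\}\le\varepsilon n.$$

*The lower bound holds for every real tensor.*

*Proof.* The lower bound is the Gibbs variational inequality, applied to the product measure with mean $y$.

For the upper bound, let $x\sim\mathbb P_J$. Fix an integer $m$ and $q\in(0,1)$. For $r\in[m]$, put $\xi^r_j:=x_j\chi^r_j/q$, where the $\chi^r_j$ are independent Bernoulli($q$) variables, independent of $x$. Let $\mathcal G_r:=\sigma(\xi^1,\dots,\xi^r)$ and $y^r:=\mathbb E[x\mid\mathcal G_r]$. Martingale increments are orthogonal, so some $0\le r<m$ has $\mathbb E\|y^{r+1}-y^r\|_2^2\le n/m$. Write $y:=y^r$, $y':=y^{r+1}$ and $\xi:=\xi^{r+1}$.

The expected number of spins revealed by $\mathcal G_r$ is at most $mqn$. By the chain rule and subadditivity of the Shannon entropy,

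$$\log Z(J)=\mathbb E\mathcal H_J(x)+\operatorname{Ent}(x)-n\log2\le\mathbb E\mathcal H_J(x)-\sum_i\mathbb EI(y_i)+mqn\log2. \tag{A.1}$$

Write $\mathcal H_J(x)=\mathcal T(x,\dots,x)$, where $\mathcal T$ is the symmetric $p$-linear form with coefficient $J_e/p!$ on each ordering of $e$. Then

$$\mathcal H_J(x)-\mathcal H_J(y)=\sum_{s=1}^p\langle x-y,z_s\rangle,\qquad z_s:=\mathcal T(\underbrace{y,\dots,y}_{s-1},\,\cdot\,,\underbrace{x,\dots,x}_{p-s}),$$

and $\|z_s\|_\infty\le b$. Let $\hat z_s$ be obtained from $z_s$ by replacing $x$ with $\xi$.

Given $x$ and $\mathcal G_r$, the $i$th coordinate of $\hat z_s$ is a multilinear polynomial in the independent variables $\xi_j$, whose mean is the $i$th coordinate of $z_s$. Its derivative in $\xi_j$ is at most $q^{2-p}A_{ij}$ in absolute value, where $A_{ij}=\sum_{e\supseteq\{i,j\}}|J_e|$ for $j\ne i$ and $A_{ii}=0$. Also $\operatorname{Var}\xi_j\le1/q$. By the Efron-Stein inequality, its variance is at most $q^{-2p}\sum_jA_{ij}^2\le q^{-2p}p^2b\delta$.

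The vector $\hat z_s$ is $\mathcal G_{r+1}$-measurable, so $\mathbb E\langle x-y',\hat z_s\rangle=0$. Since $\mathbb E\|x-y'\|_2^2\le n$, we obtain

$$\mathbb E\langle x-y,z_s\rangle=\mathbb E\langle x-y',z_s-\hat z_s\rangle+\mathbb E\langle y'-y,z_s\rangle\le n\big(pq^{-p}\sqrt{b\delta}+b/\sqrt m\big).$$

Insert this in (A.1), and choose $m$ large, then $q$ small, and then $\delta$ small. ∎

**Lemma A.2.** *For every $\beta,\varepsilon>0$, the following holds for all large $d$. Put $\lambda:=p\beta/d$, and suppose that $\operatorname{str}(J)\le\beta$ and $\operatorname{cod}(J)\le\lambda/(p^2d)$. Then a randomized polynomial-time procedure returns $J'\in\mathcal L_d(\beta)$, whose nonzero entries have the same signs as those of $J$, such that*

$$\max_x|\mathcal H_J(x)-\mathcal H_{J'}(x)|\le\varepsilon N\qquad\text{with probability at least }9/10.$$

*Proof.* Keep each edge $e$ independently with probability $|J_e|/\lambda\le1$, and give it the coupling $\lambda\operatorname{sgn}(J_e)$. Every vertex has expected degree at most $d$.

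For fixed $x$, the new Hamiltonian has mean $\mathcal H_J(x)$ and variance at most $\lambda^2dN/p$. By Bernstein's inequality, it deviates from its mean by more than $\varepsilon N/2$ with probability at most $2e^{-cdN}$, where $c=c(p,\beta,\varepsilon)>0$. For large $d$, a union bound over $x$ shows that the probability of any such deviation is at most $1/20$.

Now delete one edge from each pair of kept edges that share two or more vertices. The expected number of such pairs is at most $(dN/p)\binom p2\operatorname{cod}(J)/\lambda\le N$. Then delete edges at each vertex until its degree is at most $d$. Each degree has variance at most $d$, so this removes at most $N\sqrt d$ edges in expectation.

The deletions change the Hamiltonian, uniformly in $x$, by at most $\lambda$ times their number. This has expectation at most $2p\beta N/\sqrt d$. By Markov's inequality, for large $d$ it exceeds $\varepsilon N/2$ with probability at most $1/20$. ∎
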